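# KKL, Bourgain, and a Tribes–Majority dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Donnell and Wimmer extended the Kahn-Kalai-Linial (KKL) Theorem to Schreier graphs whose generating set is closed under conjugation. In spectral terms, their theorem says that an eigenvalue sampled from the spectrum of a boolean function $f$ has mean $\Omega(\rho\log(1/\mathcal M[f]))$. Here $\rho$ is the log-Sobolev constant and $\mathcal M[f]$ is the largest influence. Under the same hypotheses, we prove this bound for the *minimum of two independent samples*. The new inequality is tight for both Tribes and Majority, and it fails with three samples.

We deduce it from a dichotomy: a function with small influences is either as noise sensitive as Tribes at every noise rate, or as noise sensitive as Majority at every noise rate. For balanced $f$, the noise sensitivity at rate $\epsilon\le1$ is therefore $\Omega(\min\{\sqrt\epsilon,\ \epsilon\log(1/\mathcal M[f])\})$, which is optimal. The method also extends Bourgain's tail theorem to all these graphs, and it reduces the size in his junta theorem from $2^{O(1/\epsilon)}$ to the optimal $2^{O(1/\sqrt\epsilon)}$.

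## 1 Introduction

This paper makes three contributions:

- It strengthens the KKL Theorem on Schreier graphs [OW09], replacing the average influence by a quantity that can be exponentially smaller.
- It gives a lower bound on noise sensitivity in terms of volume and largest influence. On the cube the bound is optimal up to a universal constant, at every noise rate.
- It proves one junta theorem that contains Friedgut's [Fri98] and improves Bourgain's [Bou02].

As far as we know, all three are new even on $\{0,1\}^n$. The next three subsections take them in turn.

### 1.1 The Kahn-Kalai-Linial Theorem

For a nonconstant $f:\{0,1\}^n\to\{0,1\}$, choose a nonempty set $\boldsymbol S$ with probability proportional to $\hat f(S)^2$. The KKL Theorem [KKL88, Tal94] says that if all influences are at most $\tau$, then $\mathbf E|\boldsymbol S|\ge\Omega(\log(1/\tau))$.

For Tribes [BOL90] this is tight. For Majority it is far from tight, as the two sides have orders $\sqrt n$ and $\log n$. The mean is large in that case because of rare, very large sets $\boldsymbol S$. We will show that the theorem survives when such sets are heavily discounted.

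#### 1.1.1 Two spectral samples on a Schreier graph

Let a finite group $G$ act transitively on a finite set $X$, written $x\mapsto x^g$. Let $U=U^{-1}$ generate $G$. **Throughout, $U$ is closed under conjugation.** The Schreier graph $\mathrm{Sch}(G,X,U)$ joins $x$ to $x^u$ for each $u\in U$. Norms and expectations on $X$ refer to the uniform distribution. Put

$$L_uf(x)=f(x)-f(x^u),\qquad L=\operatorname*{avg}_{u\in U}L_u,\qquad H_t=e^{-tL},$$

$$\mathcal I_u[f]=\tfrac12\|L_uf\|_2^2,\qquad \mathcal E[f]=\operatorname*{avg}_{u\in U}\mathcal I_u[f],\qquad \mathcal M[f]=\max_{u\in U}\mathcal I_u[f].$$

The *log-Sobolev constant* $\rho$ is the largest number such that $\mathcal E[\varphi]\ge\frac12\rho\,\mathbf{Ent}[\varphi^2]$ for all $\varphi:X\to\mathbb R$. Here $\mathbf{Ent}[\psi]=\mathbf E[\psi\ln\psi]-\mathbf E[\psi]\ln\mathbf E[\psi]$.

**O'Donnell–Wimmer Theorem** [OW09]**:** Every nonconstant $f:X\to\{0,1\}$ satisfies $\mathcal E[f]\ge\Omega(1)\cdot\rho\ln(1/\mathcal M[f])\cdot\mathbf{Var}[f]$.

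Let $0=\lambda_0<\lambda_1<\cdots$ be the distinct eigenvalues of $L$, and let $f^i$ be the projection of $f$ onto the $i$th eigenspace. A *spectral sample* of $f$ is a random variable $\boldsymbol\lambda$ that equals $\lambda_i$ with probability $\|f^i\|_2^2/\mathbf{Var}[f]$, for $i\ge1$. Its mean is $\mathcal E[f]/\mathbf{Var}[f]$. So the theorem above reads $\mathbf E[\boldsymbol\lambda]\ge\Omega(\rho\ln(1/\mathcal M[f]))$. Our main result is:

**Theorem 1.1.** *Let $f:X\to\{0,1\}$ be nonconstant, and let $\boldsymbol\lambda,\boldsymbol\lambda'$ be independent spectral samples of $f$. Then*

$$\mathbf E[\min(\boldsymbol\lambda,\boldsymbol\lambda')]\ \ge\ 10^{-5}\,\rho\,\ln(1/\mathcal M[f]).$$

Since $\min(a,b)\le\sqrt{ab}$, it follows that

$$\langle f,L^{1/2}f\rangle\ \ge\ \Omega(1)\cdot\sqrt{\rho\ln(1/\mathcal M[f])}\cdot\mathbf{Var}[f].\tag{1}$$

By Jensen's inequality, (1) already implies the O'Donnell–Wimmer Theorem. Majority shows that two samples cannot be replaced by three, and that the analogue of (1) fails for every power below $1/2$ (Appendix C).

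On the cube, degree $j$ has eigenvalue $2j/n$, and $\rho=2/n$. On the slice $\binom{[n]}k$ with transpositions, degree $j$ has eigenvalue $\frac{2j(n+1-j)}{n(n-1)}$ [DS87]. There $\rho=\Theta(1/n)$ when $k/n$ is bounded away from $0$ and $1$ [LY98]. This gives:

**Corollary 1.2.** *Let $f$ be a nonconstant boolean function on the cube or on such a slice, and let $f^{\ge j}$ be its part of degree at least $j$. Then*

$$\sum_{j\ge1}\|f^{\ge j}\|_2^4\ \ge\ \Omega(1)\cdot\ln(1/\mathcal M[f])\cdot\mathbf{Var}[f]^2 .$$

#### 1.1.2 Earlier refinements

Talagrand's refinement of KKL was extended to Schreier graphs in [OW13]; see also [CL12]. It is the limiting case of Theorem 1.5 below. Other refinements use the sum of squared influences. These include the noise sensitivity theorems of [BKS99, Bou14, For15] and the Eldan–Gross inequality [EG22], which Chen, Chen and Zhang [CCZ26] recently carried to slices and to weakly dependent measures. For Majority that sum has constant order, so these bounds do not detect that its influences are small.

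The closest predecessor of Theorem 1.1 is due to Eldan, Kindler, Lifshitz and Minzer [EKLM22]. On the cube, let $A$ be the $p$th moment of the sensitivity of $f$, where $1/2<p\le1$. They prove that $\ln(1/\mathcal M[f])\le O_p((A/\mathbf{Var}[f])^{1/p})$. This follows from Corollary 1.2 on inserting $\|f^{\ge j}\|_2^2\le\min\{\mathbf{Var}[f],O(A/j^p)\}$, where the second bound is their Lemma 3.7. Their inequality loses a power of $n$ on Majority, and it is false at $p=1/2$.

### 1.2 Noise sensitivity and Bourgain's Theorem

We define the *noise sensitivity* of $f$ at rate $\epsilon$ by

$$\mathrm{NS}_\epsilon[f]=\langle f,f-H_{\epsilon/\rho}f\rangle .$$

On the cube it equals $\frac12\Pr[f(\boldsymbol x)\ne f(\boldsymbol y)]$, where the bits of $\boldsymbol x$ and $\boldsymbol y$ have correlation $e^{-\epsilon}$. For nonconstant $f:X\to\{0,1\}$ we write

$$\Lambda=\ln(1/\mathcal M[f]),\qquad \mu=\min\{\mathbf Ef,\,1-\mathbf Ef\},\qquad \ell=\max\{1,\tfrac12\ln(1/\mu)\}.$$

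Theorem 1.1 comes from the following dichotomy.

**Theorem 1.3.** *Let $f:X\to\{0,1\}$ be nonconstant, let $d\ge1$, and put $\eta=e^{6d}\mathcal M[f]$. At least one of the following holds:*

$$\mathrm{NS}_\epsilon[f]\ge\tfrac18\min\{1,\ d\epsilon\}\cdot\mathbf{Var}[f]\quad\text{for all }\epsilon>0;\tag{T}$$

$$\mathrm{NS}_\epsilon[f]\ge\tfrac1{156}\min\{1,\ \sqrt{\ell\epsilon},\ \ell\epsilon/\eta\}\cdot\mathbf{Var}[f]\quad\text{for all }\epsilon>0.\tag{M}$$

For balanced functions, (T) is the noise sensitivity curve of Tribes of width $d$, up to constants. Likewise (M) is the curve of Majority on $\eta^{-2}$ bits. A suitable choice of $d$ gives:

**Theorem 1.4.** *For every nonconstant $f:X\to\{0,1\}$ and every $\epsilon>0$,*

$$\mathrm{NS}_\epsilon[f]\ \ge\ \tfrac1{156}\min\{1,\ \sqrt{\ell\epsilon},\ \Lambda\epsilon\}\cdot\mathbf{Var}[f].$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ recovers the O'Donnell–Wimmer Theorem. On the cube, Theorem 1.4 is optimal in all three parameters at once (Proposition C.1). There is also a version in the style of Talagrand.

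**Theorem 1.5.** *Let $f:X\to\{0,1\}$ and $0<\epsilon\le1$, and put $I_u=\mathcal I_u[H_{\epsilon/\rho}f]$. Then, reading terms with $I_u=0$ as zero,*

$$\mathbf{Var}[f]\ \le\ 24\,\frac{\mathrm{NS}_\epsilon[f]}{\sqrt\epsilon}+\frac{36}\rho\operatorname*{avg}_{u\in U}\frac{I_u}{\ln(1/I_u)} .$$

Square-root lower bounds go back to Bourgain [Bou02]. He showed that a balanced function on the cube whose influences are exponentially small in $y$ has Fourier weight at least $y^{-1/2-o(1)}$ above degree $y$. Kindler, Kirshner and O'Donnell [KKO18] removed the $o(1)$, and Filmus, Kindler, Mossel and Wimmer [FKMW15] treated the slice. Both used invariance principles.

Such tail bounds give $\mathrm{NS}_\epsilon\ge\Omega(\sqrt\epsilon)$ only for $\epsilon\gtrsim1/\Lambda$. Theorem 1.4 shows that the correct range is $\epsilon\gtrsim1/\Lambda^2$. Our proof needs no invariance principle, and it yields the tail bound on every graph we consider. Write

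$$W(y)=\sum_{i:\ \lambda_i>\rho y}\|f^i\|_2^2\qquad(y\ge0).$$

**Theorem 1.6.** *There are universal $c,C>0$ such that, for $y\ge1$, every $f:X\to\{0,1\}$ with $\mathcal M[f]\le e^{-Cy}$ has $W(y)\ge c\,\mathbf{Var}[f]/\sqrt y$.*

The proof is in Appendix A.

### 1.3 Approximating by juntas

A *$j$-junta* is a boolean function of at most $j$ coordinates. Two functions are *$\delta$-close* if they differ with probability at most $\delta$.

Friedgut [Fri98] showed that a function on the cube with total influence $I$ is $\delta$-close to a $2^{O(I/\delta)}$-junta. This was extended to slices and multislices in [Wim14, FOW18]. Bourgain's theorem, as stated in [DJS+12], says that $\mathrm{NS}_\epsilon[f]\le(\delta\sqrt\epsilon)^{1+o(1)}$ forces $f$ to be $\delta$-close to a $2^{O(1/\epsilon)}\mathrm{poly}(1/\delta)$-junta.

A *multislice* is the set of all rearrangements of a nonconstant string of length $n$, with $U$ the set of transpositions. Slices and $S_n$ are examples.

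**Theorem 1.7.** *Let $X$ be the cube or a multislice, let $f:X\to\{0,1\}$, and let $0<\delta,\epsilon\le1$. Then $f$ is $O(\delta)$-close to a $j$-junta in each case below, with universal implied constants.*

*(a) $\mathrm{NS}_\epsilon[f]\le\delta\sqrt\epsilon$, and $j=\exp\big(O\big(1+\frac{\mathrm{NS}_\epsilon[f]}{\delta\epsilon}\big)\big)\le\exp(O(1/\sqrt\epsilon))$.*

*(b) $\mathrm{NS}_\epsilon[f]\le\delta\sqrt\epsilon$, $\mathrm{NS}_{1/d}[f]\le\delta$ for some $d\ge1$, and $j=e^{15d}/\epsilon$.*

*(c) $j=\exp(O(1+Q/\delta^2))$, where $Q=\int_0^\infty W(y)^2\,dy$.*

Part (a) improves Bourgain's junta size, and its exponent $1/\sqrt\epsilon$ is optimal. As $\epsilon\to0$ it becomes Friedgut's theorem. Part (b) says that the size is only *linear* in $1/\epsilon$ if $f$ is also stable at some fixed noise rate. For halfspaces, a polynomial bound was proved in [DJS+12]. Part (c) is the junta form of Theorem 1.1. We prove all three in Appendix B.

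## 2 KKL

This section proves Theorem 1.3 and then Theorems 1.1, 1.4 and 1.5.

### 2.1 Preliminaries

Write $\mathrm{vol}(S)=|S|/|X|$. Call $V\subseteq U$ *closed* if $V=V^{-1}$ and $v^{-1}Vv=V$ for every $v\in V$. Only Appendix B uses a closed set other than $U$. For closed $V$, let $\sum'_u$ stand for $\frac1{|U|}\sum_{u\in V}$, and put

$$L_V={\sum_u}'L_u,\qquad P_r=e^{-rL_V},\qquad |\nabla_V\varphi|^2={\sum_u}'(L_u\varphi)^2 .$$

The adjoint of $L_u$ is $L_{u^{-1}}$, and $L_u^*L_u=L_u+L_{u^{-1}}$. Hence

$$\langle\varphi,L_V\psi\rangle=\tfrac12{\sum_u}'\langle L_u\varphi,L_u\psi\rangle.\tag{2}$$

So $L_V$ is positive semidefinite. Each $P_r$ is a self-adjoint Markov operator, and therefore contracts every $L^p$ norm.

Conjugation by $u\in U$ permutes $U$, and it permutes $V$ when $u\in V$. As observed in [OW09, Proposition 2.5], this gives commutation: **$L_u$ commutes with $L$ for all $u\in U$, and with $L_V$ for all $u\in V$.** The same then holds for functions of $L$ and of $L_V$. In particular, $H_t$ commutes with $L_V$ and $P_r$.

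Fix $f:X\to\{0,1\}$ and put

$$N(t)=\langle f,f-H_tf\rangle=\sum_{i\ge1}(1-e^{-t\lambda_i})\|f^i\|_2^2,$$

so that $\mathrm{NS}_\epsilon[f]=N(\epsilon/\rho)$. The function $N$ is nondecreasing and concave, with $N(0)=0$ and $N\le\mathbf{Var}[f]\le\frac14$. Booleanity and concavity give, respectively,

$$\|f-H_tf\|_1=2N(t),\qquad \mathcal E[H_tf]=N'(2t)\le N(t)/t.\tag{3}$$

We use the log-Sobolev constant only through the following facts [Gro75], [DSC96, Lemma 3.1 and Theorem 3.5].

**Theorem 2.1.** *We have $\rho\le\lambda_1$. Also $\|H_s\varphi\|_q\le\|\varphi\|_2$ for all $\varphi$ and $s\ge0$, where $q=1+e^{2\rho s}$.*

For this $q$ we have $1-2/q=\tanh(\rho s)$. So Hölder's inequality gives, for every $S\subseteq X$,

$$\|\mathbf 1_S\cdot H_s\varphi\|_2^2\le\mathrm{vol}(S)^{\tanh(\rho s)}\,\|\varphi\|_2^2.\tag{4}$$

We will often use that $\tanh x\ge\frac34x$ on $[0,1]$. The next two lemmas are standard.

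**Lemma 2.2.** *If $f$ is nonconstant, then $N(1/(\rho\ell))\ge\frac12\mathbf{Var}[f]$.*

*Proof.* If $\ell=1$, then $\lambda_1\ge\rho$ gives $N(1/\rho)\ge(1-1/e)\mathbf{Var}[f]$. Otherwise assume $\mathbf Ef=\mu$, replacing $f$ by $1-f$ if necessary. Let $T=1/(\rho\ell)$, so that $\rho T/2=1/\ln(1/\mu)$. The adjoint form of (4) gives

$$\langle f,H_Tf\rangle=\|H_{T/2}f\|_2^2\le\mu^{1+\tanh(\rho T/2)}\le e^{-3/4}\mu\le\mu/2 .$$

Thus $N(T)\ge\mu/2\ge\frac12\mathbf{Var}[f]$. □

**Lemma 2.3.** *If $\varphi:X\to[0,1]$ and $r>0$, then $|\nabla_VP_r\varphi|\le1/(2\sqrt r)$ pointwise.*

*Proof.* This is the Bakry–Ledoux interpolation argument; see [BGL14]. For $0\le a\le r$ let $\psi=P_{r-a}\varphi$. The identity $2\psi L_u\psi-L_u(\psi^2)=(L_u\psi)^2$, Jensen's inequality and commutation give

$$\frac d{da}P_a(\psi^2)=P_a|\nabla_V\psi|^2\ge{\sum_u}'(P_aL_u\psi)^2=|\nabla_VP_r\varphi|^2 .$$

Integrating over $a$ yields $r|\nabla_VP_r\varphi|^2\le P_r(\varphi^2)-(P_r\varphi)^2\le\frac14$. □

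### 2.2 Proof of the dichotomy

We want to bound $N(T)$ in terms of $N(t)$ for much smaller $t$. We first replace $f$ by a rounding $g$ of $H_tf$. This function changes only at a set of volume $O(N(t))$, or across edges where $H_tf$ jumps by at least $1/2$. We then pair the gradient of $g$ with the gradient of a smooth test function. Lemma 2.3 controls changes of the first kind. To control the jumps, we truncate the derivatives of the test function. The main point is that the truncation error can be bounded without differentiating $g$, so it does not grow as $t\to0$.

Several ingredients come from earlier work. The test function follows Ledoux's proof of Buser's inequality [Led94]. Rounding a smoothed indicator appears in surface area testing [KNOW14, Nee14]. Gradient bounds are combined with hypercontractivity in [CL12], and splitting by magnitude is used in [Bou02, EKLM22]. The outcome, Proposition 2.5, plays the role of the Gaussian subadditivity in [KKO18].

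Fix a closed set $V$ and times $s>0$ and $0<t\le T$. Define

$$D=\langle f,f-P_Tf\rangle,\qquad \Psi=\int_0^TP_rf\,dr,\qquad \Phi=H_s\Psi,$$

$$h=H_tf,\qquad g=\min\{1,\max\{0,2h-\tfrac12\}\},\qquad A_u=\{x:|L_uh(x)|\ge\tfrac12\}.$$

Thus $g=0$ where $h\le\frac14$, and $g=1$ where $h\ge\frac34$. Pointwise, $|f-g|\le\frac43|f-h|$. By (3) and Markov's inequality,

$$\|f-g\|_2^2\le\|f-g\|_1\le3N(t),\qquad \mathrm{vol}(A_u)\le8\,\mathcal I_u[h].\tag{5}$$

**Lemma 2.4.** *Suppose that $L_u\Phi=Z_u+Y_u$ for each $u\in V$, with $|Z_u|\le|L_u\Phi|$ pointwise. Then*

$$D\le N(s)+11\sqrt{T/t}\,N(t)+\tfrac12{\sum_u}'\langle\mathbf 1_{A_u},|Z_u|\rangle+\tfrac12{\sum_u}'\langle L_ug,Y_u\rangle .$$

*Proof.* We have $L_V\Phi=(1-P_T)H_sf$, which takes values in $[-1,1]$. Therefore

$$D=\langle f,(1-P_T)(1-H_s)f\rangle+\langle f-g,L_V\Phi\rangle+\langle g,L_V\Phi\rangle .$$

The operators $1-P_T$ and $1-H_s$ commute and have spectrum in $[0,1]$, so the first term is at most $N(s)$. The second is at most $3N(t)$ by (5). By (2), the third equals $\frac12\sum'_u\langle L_ug,Z_u+Y_u\rangle$.

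Let $B=\{x:\frac14<h(x)<\frac34\}$. On $B$ we have $|f-h|\ge\frac14$, so $\mathrm{vol}(B)\le8N(t)$ by (3). If $g(x)\ne g(x^u)$ and neither $x$ nor $x^u$ lies in $B$, then $x\in A_u$. Hence

$$|L_ug(x)|\le2|L_uh(x)|\big(\mathbf 1_B(x)+\mathbf 1_B(x^u)\big)+\mathbf 1_{A_u}(x).$$

Multiply by $|Z_u(x)|$, and in the terms involving $B$ bound $|Z_u|$ by $|L_u\Phi|$. Those two terms then contribute equally, by the substitution $(x,u)\mapsto(x^u,u^{-1})$. Cauchy–Schwarz in $u$ gives

$$\tfrac12{\sum_u}'\langle L_ug,Z_u\rangle\le2\,\mathbf E\big[\mathbf 1_B\,|\nabla_Vh|\,|\nabla_V\Phi|\big]+\tfrac12{\sum_u}'\langle\mathbf 1_{A_u},|Z_u|\rangle .$$

Lemma 2.3, applied with $U$, gives $|\nabla_Vh|\le|\nabla_Uh|\le1/(2\sqrt t)$. Applied with $V$ to $H_sf$, it gives $|\nabla_V\Phi|\le\int_0^T\frac{dr}{2\sqrt r}=\sqrt T$. So the first term on the right is at most $8\sqrt{T/t}\,N(t)$. Since $T/t\ge1$, the lemma follows. □

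**Proposition 2.5.** *Let $V$ be closed, $d\ge1$, $s=1/(\rho d)$ and $\eta>0$. Suppose that $\|L_uH_sf\|_1\le2e^{-6d}\eta$ for all $u\in V$. Then for all $0<t\le T$,*

$$\langle f,f-P_Tf\rangle\le2N(s)+\Big(23\sqrt{T/t}+16\,\eta\,T/t\Big)N(t).$$

*Proof.* Put $b=2\eta T$. We apply Lemma 2.4 with

$$Y_u=\operatorname{sgn}(L_u\Phi)\cdot\max\{|L_u\Phi|-b,\ 0\},\qquad Z_u=L_u\Phi-Y_u .$$

Then $|Z_u|\le\min\{b,|L_u\Phi|\}$. By (5) and (3),

$$\tfrac12{\sum_u}'\langle\mathbf 1_{A_u},|Z_u|\rangle\le4b\,\mathcal E[h]\le8\eta\,(T/t)\,N(t).\tag{6}$$

It remains to handle the $Y_u$. Let $S_u$ be the support of $Y_u$. Since $L_u\Phi=\int_0^TP_rL_uH_sf\,dr$, the hypothesis gives $\|L_u\Phi\|_1\le e^{-6d}b$. Hence $\mathrm{vol}(S_u)\le e^{-6d}$.

For $v\in V$ let $S_{uv}=\{x:x\in S_u\text{ or }x^v\in S_u\}$. This set has volume at most $2e^{-6d}\le e^{-5d}$. As $Y_u$ is a 1-Lipschitz function of $L_u\Phi=H_sL_u\Psi$, we have pointwise

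$$|Y_u|\le\mathbf 1_{S_u}\,|H_sL_u\Psi|,\qquad |L_vY_u|\le\mathbf 1_{S_{uv}}\,|H_sL_vL_u\Psi| .$$

Now $(e^{-5d})^{\tanh(1/d)}\le e^{-15/4}<\frac1{36}$. So (4) yields

$$\|Y_u\|_2^2\le\tfrac1{36}\|L_u\Psi\|_2^2,\qquad \|L_vY_u\|_2^2\le\tfrac1{36}\|L_vL_u\Psi\|_2^2 .$$

Let $R=L_V+1/T$. This operator is positive definite and commutes with $L_u$ for $u\in V$. By (2), the last display gives $\langle Y_u,RY_u\rangle\le\frac1{36}\langle L_u\Psi,RL_u\Psi\rangle$. Summing over $u$ and using (2) again,

$${\sum_u}'\langle Y_u,RY_u\rangle\le\tfrac1{18}\langle\Psi,L_VR\Psi\rangle\le D/9.\tag{7}$$

For the last step, expand $f$ in eigenfunctions of $L_V$. The kernel contributes nothing. An eigenvalue $x/T>0$ enters $D$ with multiplier $1-e^{-x}$. It enters $\langle\Psi,L_VR\Psi\rangle$ with multiplier $(1+1/x)(1-e^{-x})^2\le2(1-e^{-x})$.

Next, $\frac x{1+x}\le1-e^{-x}$ for $x\ge0$. Thus $0\le L_VR^{-1}\le1-P_T\le1$ as operators. By (2), the triangle inequality and (5),

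$$\Big({\sum_u}'\|L_uR^{-1/2}g\|_2^2\Big)^{1/2}=\sqrt2\,\langle g,L_VR^{-1}g\rangle^{1/2}\le\sqrt2\Big(\sqrt D+\sqrt{3N(t)}\Big).\tag{8}$$

Commutation gives $\langle L_ug,Y_u\rangle=\langle L_uR^{-1/2}g,R^{1/2}Y_u\rangle$. So Cauchy–Schwarz, (7) and (8) give

$$\tfrac12{\sum_u}'\langle L_ug,Y_u\rangle\le\frac{\sqrt2}6\Big(D+\sqrt{3N(t)D}\Big)\le\frac D2+\frac{N(t)}2.\tag{9}$$

Insert (6) and (9) into Lemma 2.4, subtract $D/2$ from both sides, and multiply by 2. □

*Proof of Theorem 1.3.* Let $s=1/(\rho d)$. If $N(s)\ge\frac18\mathbf{Var}[f]$, then (T) follows because $N$ is concave and nondecreasing.

Suppose instead that $N(s)<\frac18\mathbf{Var}[f]$. For every $u\in U$,

$$\|L_uH_sf\|_1\le\|L_uf\|_1=2\mathcal I_u[f]\le2\mathcal M[f].\tag{10}$$

So Proposition 2.5 applies with $V=U$. Take $T=1/(\rho\ell)$ and $t=\epsilon/\rho$, where $\epsilon\le1/\ell$. With Lemma 2.2 we get

$$\tfrac14\mathbf{Var}[f]\le N(T)-2N(s)\le39\max\Big\{\frac1{\sqrt{\ell\epsilon}},\ \frac\eta{\ell\epsilon}\Big\}\,\mathrm{NS}_\epsilon[f].$$

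This is (M) for $\epsilon\le1/\ell$. For larger $\epsilon$, (M) follows from Lemma 2.2 and monotonicity. □

### 2.3 Consequences

In the first two proofs, when $\Lambda\ge12$ we apply Theorem 1.3 with $d=\Lambda/12$. This makes $\eta=e^{-\Lambda/2}$.

*Proof of Theorem 1.1.* If $\Lambda<12$, the claim follows from $\lambda_1\ge\rho$. Assume $\Lambda\ge12$. By independence, $\Pr[\min(\boldsymbol\lambda,\boldsymbol\lambda')>\rho y]=W(y)^2/\mathbf{Var}[f]^2$. Hence

$$\mathbf E[\min(\boldsymbol\lambda,\boldsymbol\lambda')]=\frac{\rho\,Q}{\mathbf{Var}[f]^2},\qquad\text{where } Q=\int_0^\infty W(y)^2\,dy .$$

From $1-e^{-x}\le\min\{1,x\}$ we get $\mathrm{NS}_{1/z}[f]\le\frac1z\int_0^zW(y)\,dy$. Substituting $z=1/\epsilon$ and applying Hardy's inequality,

$$\int_0^\infty\frac{\mathrm{NS}_\epsilon[f]^2}{\epsilon^2}\,d\epsilon\ \le\ \int_0^\infty\Big(\frac1z\int_0^zW(y)\,dy\Big)^2dz\ \le\ 4Q.\tag{11}$$

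If (T) holds, the range $\epsilon\ge1/d$ contributes at least $\frac d{64}\mathbf{Var}[f]^2=\frac\Lambda{768}\mathbf{Var}[f]^2$ to the left side.

If (M) holds, consider the range $\eta^2/\ell\le\epsilon\le1/\ell$, where the minimum in (M) equals $\sqrt{\ell\epsilon}$. This range contributes at least

$$\frac{\ell\,\ln(1/\eta^2)}{156^2}\,\mathbf{Var}[f]^2\ \ge\ \frac\Lambda{156^2}\,\mathbf{Var}[f]^2 .$$

Since $4\cdot156^2<10^5$, in both cases $Q\ge10^{-5}\Lambda\,\mathbf{Var}[f]^2$. □

*Proof of Theorem 1.4.* If $\Lambda<12$, then $\lambda_1\ge\rho$ gives

$$\mathrm{NS}_\epsilon[f]\ge(1-e^{-\epsilon})\mathbf{Var}[f]\ge\tfrac1{24}\min\{1,\Lambda\epsilon\}\mathbf{Var}[f].$$

Let $\Lambda\ge12$. Then (T) gives $\mathrm{NS}_\epsilon[f]\ge\frac1{96}\min\{1,\Lambda\epsilon\}\mathbf{Var}[f]$. Alternative (M) also suffices, because $\ell/\eta\ge e^{\Lambda/2}\ge\Lambda$. □

*Proof of Theorem 1.5.* Here no truncation is needed. Apply Lemma 2.4 with $V=U$, $T=1/\rho$, $s=t=\epsilon/\rho$ and $Y_u=0$. Then $L_u\Phi=\int_0^TH_rL_uh\,dr$, so

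$$\tfrac12\mathbf{Var}[f]\le N(T)\le12\,\frac{\mathrm{NS}_\epsilon[f]}{\sqrt\epsilon}+\tfrac12\operatorname*{avg}_{u\in U}\int_0^T\langle\mathbf 1_{A_u},|H_rL_uh|\rangle\,dr .$$

Let $\theta=\tanh(\rho r)$, so that $\frac34\rho r\le\theta\le1$. Note that $I_u\le\frac12$. By Cauchy–Schwarz, (4) and (5), the integrand is at most

$$\mathrm{vol}(A_u)^{(1+\theta)/2}\sqrt{2I_u}\ \le\ 4I_u(8I_u)^{\theta/2}\ \le\ 12\,I_u^{\,1+\rho r/3}.$$

The integral of the last expression over $r\ge0$ is $36I_u/(\rho\ln(1/I_u))$. □

## 3 Remaining results and open questions

The appendices derive Theorems 1.6 and 1.7 from Proposition 2.5 and give the extremal examples. We have made no attempt to optimize constants.

Two limitations found in [OW13] apply to Theorems 1.1 and 1.4 as well. Closure under conjugation cannot simply be dropped, and $\rho$ cannot be replaced by the modified log-Sobolev constant. It would be interesting to know whether the curvature conditions of [CCZ26] can replace exact commutation in (7)–(9). We also do not know a version of Theorem 1.1 that weights each generator by its own influence, as Theorem 1.5 does.

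## References

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[BKS99] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90, 1999.

[BOL90] M. Ben-Or, N. Linial. Collective coin flipping. In *Randomness and Computation*, 1990.

[Bou02] J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel J. Math.* 131, 2002.

[Bou14] R. Bouyrie. On quantitative noise stability and influences for discrete and continuous models. arXiv:1401.7337.

[CCZ26] Z. Chen, Z. Chen, X. Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687.

[CL12] D. Cordero-Erausquin, M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. arXiv:1105.4533.

[DJS+12] I. Diakonikolas, R. Jaiswal, R. Servedio, L.-Y. Tan, A. Wan. On the distribution of the Fourier spectrum of halfspaces. arXiv:1202.6680.

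[DS87] P. Diaconis, M. Shahshahani. Time to reach stationarity in the Bernoulli-Laplace diffusion model. *SIAM J. Math. Anal.* 18, 1987.

[DSC96] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 1996.

[EG22] R. Eldan, R. Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. *Invent. Math.* 230, 2022.

[EKLM22] R. Eldan, G. Kindler, N. Lifshitz, D. Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686.

[FKMW15] Y. Filmus, G. Kindler, E. Mossel, K. Wimmer. Invariance principle on the slice. arXiv:1504.01689.

[For15] M. P. Forsström. A noise sensitivity theorem for Schreier graphs. arXiv:1501.01828.

[FOW18] Y. Filmus, R. O'Donnell, X. Wu. A log-Sobolev inequality for the multislice, with applications. arXiv:1809.03546.

[Fri98] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.

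[Gro75] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[KKL88] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[KKO18] G. Kindler, N. Kirshner, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *Israel J. Math.* 225, 2018.

[KNOW14] P. Kothari, A. Nayyeri, R. O'Donnell, C. Wu. Testing surface area. *SODA*, 2014.

[Led94] M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. AMS* 121, 1994.

[LY98] T.-Y. Lee, H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.* 26, 1998.

[Nee14] J. Neeman. Testing surface area with arbitrary accuracy. *STOC*, 2014.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[OW09] R. O'Donnell, K. Wimmer. KKL, Kruskal-Katona, and monotone nets. *FOCS*, 2009.

[OW13] R. O'Donnell, K. Wimmer. Sharpness of KKL on Schreier graphs. *Electron. Commun. Probab.* 18, 2013.

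[Tal94] M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.* 22, 1994.

[Wim14] K. Wimmer. Low influence functions over slices of the Boolean hypercube depend on few coordinates. *CCC*, 2014.

## A Bourgain's tail bound

*Proof of Theorem 1.6.* We may assume that $f$ is nonconstant. Let $K=164^2$ and $C=7K$. Set

$$d=Ky,\qquad \eta=K^{-1/2},\qquad T=\frac1{\rho y},\qquad t=s=T/K .$$

Then $\mathcal M[f]\le e^{-7d}\le e^{-6d}\eta$. By (10), Proposition 2.5 applies with $V=U$. It gives

$$N(T)\le(2+39\sqrt K)\,N(t)\le41\sqrt K\,N(t)=\tfrac K4N(t).$$

For $\lambda\le\rho y$ we have $\lambda T\le1$, and so $1-e^{-\lambda t}\le\lambda T/K\le\frac2K(1-e^{-\lambda T})$. Splitting the spectrum at $\rho y$ therefore gives

$$N(t)\le W(y)+\tfrac2KN(T).$$

The two inequalities together yield $W(y)\ge\frac2KN(T)=\frac2K\mathrm{NS}_{1/y}[f]$. Since $\Lambda\ge y\ge1$, Theorem 1.4 gives $\mathrm{NS}_{1/y}[f]\ge\mathbf{Var}[f]/(156\sqrt y)$. □

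## B Juntas

Theorem 1.7 follows from a statement with three free parameters.

**Theorem B.1.** *Let $X$ be the cube or a multislice, let $f:X\to\{0,1\}$, let $d\ge1$, and let $0<\epsilon,\eta\le1$. There is an $(e^{15d}/\eta^2)$-junta that differs from $f$ with probability at most*

$$8\,\mathrm{NS}_{1/d}[f]+132\Big(\frac1{\sqrt\epsilon}+\frac\eta\epsilon\Big)\mathrm{NS}_\epsilon[f].$$

*Proof.* Put $s=1/(\rho d)$, $\tau=e^{-6d}\eta$ and $m_u=\|L_uH_sf\|_1$. By (3),

$$\operatorname*{avg}_{u\in U}m_u^2\le2\,\mathcal E[H_sf]\le2N(s)/s\le\rho d/2.\tag{12}$$

Note that $8d/\tau^2\le e^{15d}/\eta^2$. So we may assume $n>8d/\tau^2$, since otherwise $f$ is itself a junta of the required size. We will find $J\subseteq[n]$ with $|J|\le4d/\tau^2<n/2$, and a closed set $V$, such that:

1. $m_u\le2\tau$ for all $u\in V$;
2. the kernel of $L_V$ consists of the functions of $x_J$;
3. every nonzero eigenvalue of $L_V$ is at least $\rho/2$.

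*The cube.* Here (12) says $\sum_im_{e_i}^2\le d$. Take $J=\{i:m_{e_i}>\tau\}$ and $V=\{e_i:i\notin J\}$. The character indexed by $S$ has eigenvalue $\rho|S\setminus J|$ under $L_V$, so all three properties hold.

*Multislices.* A multislice of length $n$ has spectral gap $2/(n-1)$; see [FOW18, Section 2.1]. Thus $\rho\le2/(n-1)$. By (12), some coordinate $a$ satisfies $\sum_{j\ne a}m_{(aj)}^2\le d$. Take $J=\{j\ne a:m_{(aj)}>\tau/2\}$, and let $V$ consist of all transpositions of $[n]\setminus J$.

Property 1 follows from $(ij)=(ai)(aj)(ai)$ and the triangle inequality. Fixing $x_J$ leaves either one point or a multislice of length $n'=n-|J|>n/2$. On such a multislice, $L_V$ acts as $\binom{n'}2/\binom n2$ times its normalized Laplacian. This gives property 2. It also shows that the nonzero eigenvalues are at least $\frac{2n'}{n(n-1)}\ge\frac1{n-1}\ge\frac\rho2$.

*The junta.* Let $p=\mathbf E[f\mid x_J]$ and $T=2/\rho$. Properties 2 and 3 give $\|f-p\|_2^2\le2\langle f,f-P_Tf\rangle$. Round $p$ to the nearer of $0$ and $1$. The resulting junta errs with probability

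$$\mathbf E[\min\{p,1-p\}]\le2\,\mathbf E[p(1-p)]=2\|f-p\|_2^2\le4\langle f,f-P_Tf\rangle .$$

By property 1, Proposition 2.5 applies with $t=\epsilon/\rho$. Since $23\sqrt2\le33$, it gives the stated bound. □

*Proof of Theorem 1.7.* For (b), apply Theorem B.1 with $\eta=\sqrt\epsilon$. The error is at most $272\delta$.

For (a), take $d=\max\{1,\mathrm{NS}_\epsilon[f]/(\delta\epsilon)\}$ and $\eta=1/d$. Then $d\le1/\sqrt\epsilon$, so $1/d\ge\epsilon$. By concavity, $\mathrm{NS}_{1/d}[f]\le\mathrm{NS}_\epsilon[f]/(d\epsilon)\le\delta$. The error in Theorem B.1 is again at most $272\delta$, and the junta has size at most $d^2e^{15d}$.

For (c), take $d=\max\{1,4Q/\delta^2\}$. Inequality (11) holds for every $f$, and it bounds the integral on its left by $d\delta^2$. Restricting that integral to $[1/d,\infty)$ shows that $\mathrm{NS}_{1/d}[f]\le\delta$. Restricting it to $[e^{-d},1]$ shows that $\mathrm{NS}_{\epsilon}[f]\le\delta\sqrt{\epsilon}$ for some $\epsilon$ in this interval. Part (b) now gives a junta of size at most $e^{16d}$. □

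## C Extremal functions

All examples in this appendix are on the cube, where $\boldsymbol\lambda=\rho|\boldsymbol S|$. Let $\mathrm{Tribes}_{w,r}$ be the OR of $r$ disjoint ANDs of width $w$. Each of its influences is at most $2^{-w}$. Therefore

$$\mathrm{NS}_\epsilon[\mathrm{Tribes}_{w,r}]\le\epsilon\,\mathcal E[\mathrm{Tribes}_{w,r}]/\rho\le\tfrac12\,\epsilon\,w\,r\,2^{-w}.\tag{13}$$

### C.1 Spectral samples

For $r=2^{w-1}$, Tribes has constant variance and $\Lambda\ge w\ln2$. By (13), $\mathbf E|\boldsymbol S|=O(w)$. So Theorem 1.1 is tight for Tribes.

Majority on $n$ bits has $\mathcal M=\Theta(n^{-1/2})$ and $W(y)=O(y^{-1/2})$ [O'D14, Chapter 5]. Also $W(y)=0$ for $y\ge n$. Hence $\int W^2=O(\log n)$, and Theorem 1.1 is tight for Majority too.

On the other hand, for Majority $\int W^3=O(1)$, and $\int y^{\alpha-1}W(y)\,dy=O_\alpha(1)$ for $0<\alpha<1/2$. So the expected minimum of three copies of $|\boldsymbol S|$ stays bounded while $\Lambda\to\infty$. The same is true of $\mathbf E|\boldsymbol S|^\alpha$.

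### C.2 Noise sensitivity

Every boolean function has $\mathcal M[f]\le\mu$. The following therefore covers the whole parameter range of Theorem 1.4.

**Proposition C.1.** *Let $0<\tau\le p\le\frac12$ and $\epsilon>0$. There is a boolean function $f$ on some cube with $\mathbf{Var}[f]=\Theta(p)$, $\mathcal M[f]\le\tau$, and*

$$\mathrm{NS}_\epsilon[f]\le O(p)\cdot\min\Big\{1,\ \sqrt{\epsilon\ln(1/p)},\ \epsilon\ln(1/\tau)\Big\}.$$

*Proof.* Suppose the first or third term is smallest. Take $\mathrm{Tribes}_{w,r}$ with $w=\lceil\log_2(1/\tau)\rceil$ and $r=\lfloor p2^w\rfloor\ge1$. Its mean lies in $[p/4,p]$. The bound follows from $\mathrm{NS}_\epsilon\le\mathbf{Var}$ and (13).

Otherwise choose $a\ge0$ with $\Pr[\boldsymbol z>a]=p$, where $\boldsymbol z$ is a standard Gaussian. Let $f$ be the indicator of $\sum_i(2x_i-1)>a\sqrt n$. As $n\to\infty$, we have $\mathcal M[f]\to0$ and $\mathbf Ef\to p$. Moreover $\mathrm{NS}_\epsilon[f]\to\Pr[\boldsymbol z>a\ge\boldsymbol z']$, where $\boldsymbol z,\boldsymbol z'$ are standard Gaussians with correlation $e^{-\epsilon}=\cos\theta$.

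In polar coordinates, $(\boldsymbol z,\boldsymbol z')=(\boldsymbol R\cos\boldsymbol\alpha,\ \boldsymbol R\cos(\boldsymbol\alpha+\theta))$. The event requires $\boldsymbol R>a$, and given $\boldsymbol R$ it confines $\boldsymbol\alpha$ to an arc of length at most $\theta$. So its probability is at most $\frac\theta{2\pi}e^{-a^2/2}=O\big(p\sqrt{\epsilon\ln(1/p)}\big)$. Take $n$ large enough. □

### C.3 Junta size

Let $f=\mathrm{Tribes}_{w,r}$ with $r=2^{w-1}$ and $w=\lfloor4\delta/\sqrt\epsilon\rfloor\ge2$. By (13), $\mathrm{NS}_\epsilon[f]\le\delta\sqrt\epsilon$.

A junta on $2^{w-2}$ coordinates touches at most half of the ANDs. Condition on all variables of the touched ANDs. With probability at least $\frac12$, none of these ANDs is satisfied. In that case the conditional mean of $f$ lies between $1-e^{-1/4}$ and $\frac12$. The junta therefore errs with probability at least $\frac12(1-e^{-1/4})>\frac1{10}$.

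Thus, for each sufficiently small fixed $\delta$, Theorem 1.7(a) requires juntas of size $2^{\Omega(1/\sqrt\epsilon)}$.
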